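# On the Query Complexity of Backtracking When the Verifier Is Late

Claude

*Autonomous unpublished manuscript*

**Abstract.** A process verifier often rejects a generation several tokens after the mistake that doomed it, without saying where that mistake was. We determine, up to the factors below, how many generator calls this lateness costs when the goal is one valid string of length $D$. The *lag* of a mistake measures its deepest accepted continuation. We assume that, at every completable prefix, a known nonincreasing profile $f$ bounds the odds of each lag, and we set $\Pi_f=\prod_{j\le D}(1+f(j))$.

In the worst case, over a vocabulary that grows with $D$, every algorithm needs $\Omega(\Pi_f)$ calls. When $f$ is a moment bound, tokenwise rejection sampling with an explicit *random* backtrack stride needs $O(D\,\Pi_f(1+\log\Pi_f))$ calls. For mean lag $\Lambda$ this gives exponent $\Lambda+1$ in $D$. No stride distribution has a smaller exponent, and no algorithm has exponent below $\Lambda$. When $f$ is only a tail bound, every stride distribution can need $D^{\Omega(\log D)}$ calls although $\Pi_f=D+1$. A nested lookahead sampler then needs only $\mathrm{poly}(D)\,\Pi_f^{1+\eta}$ calls, for any fixed $\eta>0$ and bounded $f(1)$.

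## 1 Introduction

Inference-time algorithms pair a language model with a verifier that inspects partial generations. Botta et al. (2025) measured the value of such a verifier by counting generator calls. In their basic example, a verifier that reports each mistake at once gives cost $2D$, while rejection sampling on complete strings costs $2^D D$.

Their best-performing algorithm is designed for the territory between these extremes. After a rejection it erases the last $B$ tokens, in the hope of reaching the mistake. Larger strides $B$ helped greatly on their Dyck task, but increasing $B$ from 4 to 10 did not help on their code task. Their theory does not cover this algorithm.

In this paper, we ask how far backtracking can be improved, first by choosing the stride well and then by using any algorithm at all. The answer is governed by the product $\Pi_f$, where $f$ bounds the odds of each detection lag at every completable prefix. We show the following.

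- **Lateness has an unavoidable price.** For every $f$, there are instances on a vocabulary of size $O(D(1+f(1)))$ that force $\Omega(\Pi_f)$ generator calls, even if verifier calls are free (Theorem 1).
- **A random stride nearly attains this price.** Under a moment condition, an explicit stride distribution is optimal among all algorithms up to a factor $O(D(1+\log\Pi_f))$ (Theorem 2). On the two extremes above, $D\,\Pi_f$ equals $2D$ and $2^D D$.
- **Tuning the stride has limits.** Every fixed stride needs exponentially many calls on an instance whose lags are at most 2. For mean lag $\Lambda$, the best exponent of an i.i.d. stride is exactly $\Lambda+1$. Under a tail condition alone, every i.i.d. stride can be superpolynomially slow (Theorem 3).
- **Nested lookahead goes past that last limit.** Under the tail condition, with $f(1)$ bounded, it attains $\mathrm{poly}(D)\,\Pi_f^{1+\eta}$ for any fixed $\eta>0$ (Theorem 4).

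## 2 Setup and notation

We use the model of Botta et al. Let $\Sigma$ be a finite vocabulary, $\epsilon$ the empty string, and $\circ$ concatenation. An autoregressive oracle $\mathcal O$ takes any string of length less than $D$ and returns a random next token. It induces probabilities $p_{\mathcal O}$ on strings.

Given $A\subseteq\Sigma^D$, *constrained generation* asks for some $s\in A$ with $p_{\mathcal O}(s)>0$. The *oracle complexity* of an algorithm is its expected number of calls to $\mathcal O$.

We allow the verifier to be any function $V:\Sigma^{\le D}\to\{0,1\}$ that never accepts a length-$D$ string outside $A$. It may err in both directions on shorter strings. Our algorithms call $V$ at most once per sampled token.

**Definition 1 (Mistakes and lags).** A string $s$ is *accepted* if $p_{\mathcal O}(s)>0$ and $V=1$ on all its nonempty prefixes. It is *live* if it is a prefix of an accepted string of length $D$. We assume that $\epsilon$ is live.

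At a live $x$ with $|x|<D$, a token $t$ is a *mistake* if $x\circ t$ is not live. Its *lag* is the least $j\ge1$ such that no accepted string of length $|x|+j$ starts with $x\circ t$. We write $\gamma_x>0$ for the probability that $\mathcal O(x)$ is not a mistake, and define the odds
$$\omega_x(j)=\Pr[\mathcal O(x)\text{ is a mistake of lag }j]\,/\,\gamma_x .$$

Thus lag 1 means immediate rejection. After a mistake of lag $j$, a rejection comes within $j$ tokens, counting the mistake itself. A string that is not live contains exactly one mistake, namely the token at which it first stops being live.

**Definition 2 (Lag profile).** A *profile* is a nonincreasing function $f:[D]\to[0,\infty)$. Put
$$\Pi_f(b)=\prod_{j=1}^b(1+f(j)),\qquad \Pi_f=\Pi_f(D).$$

- The *tail condition* holds if $\sum_{i\ge j}\omega_x(i)\le f(j)$ for all live $x$ and all $j$.
- The *moment condition* holds if $\sum_j\omega_x(j)/f(j)\le1$ for all live $x$. Where $f(j)=0$, we require $\omega_x(j)=0$ and omit the term.

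Since $f$ is nonincreasing, the moment condition implies the tail condition. Either one gives $\gamma_x\ge1/(1+f(1))$. For $f(j)=\Lambda/j$, the moment condition reads $\sum_j j\,\omega_x(j)\le\Lambda$, and we say that the instance has *mean lag at most* $\Lambda$. For fixed $\Lambda$ this profile has $\Pi_f=\Theta(D^\Lambda)$.

Proposition 1 of Botta et al. uses the uniform binary oracle and $A=\{0^D\}$. With immediate detection, that instance satisfies the moment condition for $f=(1,0,0,\dots)$, so $\Pi_f=2$. With detection only at the end, it does so for $f\equiv1$, and $\Pi_f=2^D$.

Finally, a *stride law* is the distribution of a random variable $B\in\{1,2,\dots,\infty\}$. We describe it by $G(j)=\Pr[B\ge j]$.

> **Algorithm 1: Tokenwise rejection sampling with a random stride**
>
> 1. Set $s\gets\epsilon$.
> 2. While $|s|<D$:
>    - Sample $t\sim\mathcal O(s)$ and set $s\gets s\circ t$.
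>    - If $V(s)=0$, draw a fresh $B$ from the stride law and erase the last $\min(B,|s|)$ tokens.
> 3. Return $s$.

With constant $B$, this is the algorithm of Botta et al. with an unlimited quota and without the argmax refill of erased positions. They also test the variant without the refill. We omit it because a profile does not prevent the most likely token from being a mistake.

We divide a run into *epochs*. An epoch starts when the current string is live, and ends the next time it is live at the end of an iteration.

## 3 Constrained generation is hard with a late verifier

We first show that no algorithm can beat $\Pi_f$. The bound holds even for the perfect process verifier of Botta et al., which accepts exactly the prefixes of $A$. That verifier can be late because it knows nothing about the support of $\mathcal O$.

**Theorem 1.** *Let $f$ be a profile and $1\le b\le D$. There are a vocabulary of size $O(D(1+f(1)))$, a set $A$ with its perfect process verifier $V$, and a family of oracles with the following properties.*

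1. *Every member satisfies the moment condition for $f$.*
2. *Any algorithm that knows $f,A,V$ and succeeds with probability at least $2/3$ on every member has, on some member, oracle complexity at least*
$$\tfrac1{20}\,\lfloor D/b\rfloor\,\Pi_f(b).$$

The idea is to make all mistakes in a block surface together at its end. We then use a hidden-string argument, as in Theorem 1 of Botta et al.

*Proof.* Let $M=\lceil 8D(1+f(1))\rceil$, $\Sigma=[M]\cup\{\bot\}$ and $A=[M]^D$. Divide the first $b\lfloor D/b\rfloor$ positions into blocks of length $b$. Label the positions of each block backwards, as $b,\dots,1$.

For each block $i$, choose independently and uniformly a token $\sigma_i\in[M]$ and sets $S_{i,j}\subseteq[M]$ of size $k_j=\lceil M/(1+f(j))\rceil$, for $2\le j\le b$. Call a string *good for block $i$* if its token at label $j$ of that block lies in $S_{i,j}$ for each $2\le j\le b$.

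At the last position of block $i$, the oracle returns $\sigma_i$ with probability $1/(1+f(1))$ if the prefix is good for block $i$. Otherwise it returns $\bot$. At all positions that do not end a block, it is uniform on $[M]$.

Every mistake at label $j$ has lag exactly $j$. The odds of such a mistake are $(M-k_j)/k_j\le f(j)$ for $j\ge2$, and $f(1)$ for $j=1$. So the moment condition holds.

Fix a block $i$, and let $N_i$ count the calls on strings of length $ib-1$. Over the random secrets, a call on a fixed such string returns $\sigma_i$ with probability at most
$$\rho=\frac1{1+f(1)}\prod_{j=2}^b\frac{k_j}{M}\le\frac{(1+1/(8D))^{b-1}}{\Pi_f(b)}\le\frac{e^{1/8}}{\Pi_f(b)}.$$

Couple the real run with a null run in which all these calls return $\bot$. The null run is independent of the secrets of block $i$. Put $n=\lfloor\Pi_f(b)/5\rfloor$. By a union bound, the runs separate during the first $n$ such calls with probability at most $n\rho<0.23$.

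If they do not separate there and $N_i\le n$, their outputs agree. A correct output has $\sigma_i$ in position $ib$, and the null run guesses this token with probability at most $1/M\le1/8$. Hence
$$\Pr[N_i>n]\ge 2/3-0.23-1/8>1/4,$$
and $\mathbb E N_i\ge\Pi_f(b)/20$. Sum over the blocks and fix secrets on which the expected cost is at least its average. ∎

**Remark 1.** Definition 1 uses the deepest accepted continuation, and typical continuations would not do. Take $f\equiv1$ and $b=D$ above, and independently replace each oracle answer by $\bot$ with probability $1/2$. A plain rollout from any prefix is now rejected within two calls on average. The new oracle can be simulated from the old one, so the bound $2^D/20$ persists.

## 4 Backtracking by a random stride nearly matches the lower bound

A stride law must balance two costs. It needs long strides often enough to escape old mistakes. But a stride that reaches a mistake should not erase much correct work before it. We choose the law so that its expected overshoot past a mistake $j$ tokens back is slightly below $1/f(j)$. The probability of escaping is then governed by the same product as in Theorem 1.

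**Theorem 2.** *Let $f$ be a profile with $f(1)>0$. Put $\delta=1/(2+\ln\Pi_f)$ and $g=f/(1-\delta)$, and define*
$$G(j)=\frac{f(j)}{f(1)}\prod_{i=2}^{j}\frac1{1+g(i)}\quad(j\le D),\qquad G(j)=0\quad(j>D).$$
*On every instance satisfying the moment condition for $f$, Algorithm 1 with this stride law has oracle complexity at most*
$$e\,D\,\Pi_f\,(2+\ln\Pi_f).$$

*Proof.* The function $G$ is nonincreasing and $G(1)=1$, so it is a stride law. Set
$$w(j)=\frac{g(j)}{\Pi_g(j)}=\frac1{\Pi_g(j-1)}-\frac1{\Pi_g(j)}.$$
Then $G(j)=w(j)/w(1)$. Telescoping gives $\mathbb E B\le1/w(1)$ and, whenever $f(j)>0$,
$$\mathbb E[B-j\mid B\ge j]=\sum_{i=j+1}^D\frac{w(i)}{w(j)}\le\frac1{\Pi_g(j)\,w(j)}=\frac1{g(j)}.\tag{1}$$

Consider an epoch starting at a live $x$. With probability $\gamma_x$ it ends after one call and gains one token.

Otherwise its first token is a mistake of some lag $d$. Until the epoch ends, rejections occur at least every $d$ calls. Each occurs at a length $|x|+j$ with $j\le d$, and ends the epoch exactly when its stride satisfies $B\ge j$. This has probability $G(j)\ge G(d)>0$. So the expected number of rejections in the epoch is at most
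$$\frac1{G(d)}\le\frac{w(1)\,\Pi_g}{g(d)}.$$
The last rejection erases at most $B-j$ tokens of $x$. By (1), the expected loss is at most $1/g(j)\le1/g(d)$, whichever $j$ it occurs at.

The moment condition gives $\sum_d\omega_x(d)/g(d)\le1-\delta$. Averaging over the first token, the epoch therefore has

- expected change in length at least $\delta\gamma_x$, and
- expected number of rejections at most $(1-\delta)\,w(1)\,\Pi_g\,\gamma_x$.

Lengths lie in $[0,D]$. Summing the first bound over the first $n$ epochs and letting $n\to\infty$ gives $\mathbb E\sum_{\text{epochs}}\gamma_x\le D/\delta$. Since $\gamma_x\ge1/(1+f(1))$, the algorithm halts almost surely. By the second bound, it sees at most $(1-\delta)w(1)\Pi_gD/\delta$ rejections in expectation.

The number of calls is $D$ plus the number of erased tokens. By Wald's identity and $\mathbb EB\le1/w(1)$, its expectation is at most
$$D+(1-\delta)D\,\Pi_g/\delta\le D\,\Pi_g/\delta.$$
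Finally, Bernoulli's inequality gives $\Pi_g\le\Pi_f^{1/(1-\delta)}\le e\,\Pi_f$. ∎

**Corollary 1.** *Fix $\Lambda,\alpha>0$. Consider all instances, over any finite vocabulary, with $\sum_jj^\alpha\omega_x(j)\le\Lambda$ at every live $x$. The optimal worst-case oracle complexity is*

- *$\Theta(D)$ if $\alpha>1$;*
- *between $\Omega(D^\Lambda)$ and $O(D^{\Lambda+1}\log D)$ if $\alpha=1$;*
- *$\exp(\Theta(D^{1-\alpha}))$ if $\alpha<1$.*

*Proof.* Take $f(j)=\Lambda/j^\alpha$. In the three cases, $\Pi_f$ is $O(1)$, $\Theta(D^\Lambda)$ and $\exp(\Theta(D^{1-\alpha}))$. Apply Theorem 2, and Theorem 1 with $b=1$ or $b=D$. ∎

**Remark 2.** Suppose each rejection also reported the position of the mistake. Erasing back to it would cost at most $1+\sum_jj\,\omega_x(j)$ calls per correct token in expectation. So with mean lag $\Lambda$, locating mistakes gives cost at most $(1+\Lambda)D$, while merely detecting them can cost $\Omega(D^\Lambda)$.

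## 5 Backtracking: where stride laws stop working

### 5.1 Lower bounds for every stride law

Write $P_n$ for the probability that Algorithm 1 halts within $n\ge1$ calls. A bound $P_n\le n/T$ for all $n$ forces oracle complexity $\Omega(T)$. It does so even if the algorithm is restarted on any fixed schedule. The stride laws below may depend on $D$.

**Theorem 3.** *The following hold for all sufficiently large $D$ and all $n\ge1$.*

1. *One instance satisfies the moment condition for $f=(3,3,0,\dots,0)$, so that $\Pi_f=16$, and has $P_n\le2n\,e^{-\lfloor D/2\rfloor/4}$ for every constant stride.*
2. *Fix $\Lambda,\eta>0$, on which the threshold for $D$ may depend. For every stride law, some instance of mean lag at most $\Lambda$ has $P_n\le n\,D^{-(\Lambda+1-\eta)}$.*
3. *One instance satisfies the tail condition for $f(j)=1/j$, so that $\Pi_f=D+1$, and has $P_n\le2n\,D^{-(\ln D)/20}$ for every stride law.*

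Part 1 shows that the randomness of the stride in Theorem 2 is essential. Part 2 shows that its exponent for mean lag $\Lambda$ is the best possible for Algorithm 1.

All three parts use the same *trap instances*. Let $2\le m\le D/4$ and $D'=\lfloor D/2\rfloor$. Given odds $q(1),\dots,q(2m)\ge0$, put $\gamma=1/(1+\sum_jq(j))$, $\Sigma=\{0,\dots,2m\}$ and $A=\{0^D\}$.

On $0^i$ with $i<D'$, the oracle returns $0$ with probability $\gamma$ and $j\ne0$ with probability $\gamma q(j)$. On every other string it returns $0$. The verifier accepts the strings $0^i$, and the strings $0^i\circ j\circ0^u$ with $i<D'$ and $0\le u\le j-2$. It accepts nothing else. Thus token $j$ is a mistake of lag $j$, and every resulting rejection occurs exactly $j$ tokens past the live prefix.

If $G(m)>0$, define $H(j)=\sum_{i=j}^mG(i)$. For $j<m$, define the truncated overshoot
$$R(j)=\mathbb E[\min(B,m)-j\mid B\ge j]=\frac{H(j+1)}{G(j)}.$$
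Then
$$1+\frac1{R(j)}=\frac{H(j)}{H(j+1)}.\tag{2}$$

**Lemma 1.** *On a trap instance:*

*(a) $P_n\le nG(m)+\exp\big(-\gamma D'\sum_{j\ge m}q(j)\big)$.*

*(b) If $G(m)>0$ and $\sum_{j<m}q(j)R(j)\ge1+\delta$ with $0<\delta\le1$, then $P_n\le(n+1)\exp(-\delta D'/(2m))$.*

*Proof.* (a) A halting run has at least $D'$ epochs, and the first $D'$ start at lengths below $D'$. The probability that it completes them with no mistake of lag at least $m$ is at most the exponential term. Escaping such a mistake requires a stride of at least $m$, and $n$ calls draw at most $n$ strides.

(b) Let $X_r$ be the length after $r$ epochs. Freeze it when it reaches $D'$, or if an epoch never ends. Before freezing, $X_{r+1}\le\max(0,X_r+\xi)$, where:

- $\xi=1$ after a correct token;
- $\xi=-(\min(B,m)-j)$, with $B$ conditioned on $B\ge j$, after a mistake of lag $j<m$;
- $\xi=0$ after any other mistake.

Put $\lambda=\delta/(2m)$. We have $e^\lambda-1\le\lambda(1+\delta/2)$, and $1-e^{-z}\ge z(1-\delta/4)$ for $0\le z\le\delta/2$. Therefore
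$$\mathbb Ee^{\lambda\xi}-1\le\gamma\lambda\big[(1+\delta/2)-(1+\delta)(1-\delta/4)\big]\le0.$$
It follows that $\mathbb Ee^{\lambda X_{r+1}}\le\mathbb Ee^{\lambda X_r}+1$, so $\mathbb Ee^{\lambda X_n}\le n+1$. Halting within $n$ calls implies $X_n=D'$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 3.* **Part 1.** Take $m=2$, $q(1)=2$, $q(2)=1$, and all other odds zero. Then $\gamma=1/4$. If $B=1$, then $G(2)=0$, and we apply Lemma 1(a). If $B\ge2$, then $R(1)=1$, and we apply Lemma 1(b) with $\delta=1$.

**Part 2.** Fix a small $\delta\in(0,1)$. Put $m=\lfloor D^{1-\delta}\rfloor$ and $\Lambda'=\Lambda/(1+\delta)$. For $j\le m$, let $I_j$ be the trap instance with $q(j)=\Lambda/j$ and all other odds zero. It has mean lag at most $\Lambda$.

Suppose $G(m)>0$ and $R(j)\ge j/\Lambda'$ for some $j<m$. Then Lemma 1(b) on $I_j$ gives $P_n\le(n+1)\exp(-\Omega(D^\delta))$, which suffices.

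Otherwise we claim that $G(m)=O(m^{-\Lambda'-1})$. This is trivial if $G(m)=0$. If $G(m)>0$, then $R(j)<j/\Lambda'$ for all $j<m$, and in particular $H(1)=1+R(1)=O(1)$. With $h=\lfloor m/2\rfloor$, equation (2) gives
$$\frac m2\,G(m)\le H(h+1)\le H(1)\prod_{j\le h}\Big(1+\frac{\Lambda'}j\Big)^{-1}=O(m^{-\Lambda'}),$$
which proves the claim.

Lemma 1(a) on $I_m$ now gives $P_n\le O(n\,m^{-\Lambda'-1})+\exp(-\Omega(D^\delta))$. Choose $\delta$ so that $(1-\delta)(\Lambda'+1)>\Lambda+1-\eta$.

**Part 3.** Take $m=\lfloor\sqrt D\rfloor$ and $q(j)=1/(j(j+1))$ for $j\le2m$. The tail condition holds with $f(j)=1/j$. Also $\gamma\ge1/2$ and $\sum_{j\ge m}q(j)\ge1/(2m)$. If $G(m)\le D^{-(\ln D)/20}$, Lemma 1(a) proves the claim.

Otherwise put $z_j=\ln(1+1/R(j))>0$ for $j<m$. By (2),
$$\sum_{j<m}z_j=\ln\frac{H(1)}{G(m)}\le\ln m+\frac{\ln^2D}{20}.$$
Use $R(j)=1/(e^{z_j}-1)\ge1/z_j-1/2$, and then the Cauchy–Schwarz inequality:
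$$\sum_{j<m}q(j)R(j)\ge\sum_{j<m}\frac1{z_j(j+1)^2}-\frac12\ge\frac{(\ln m-1)^2}{\ln m+(\ln^2D)/20}-\frac12 .$$
The right side tends to $9/2$. So Lemma 1(b) applies with $\delta=1$ and gives $P_n\le(n+1)e^{-\Omega(\sqrt D)}$. ∎

### 5.2 Nested lookahead needs only the tail condition

Part 3 is a limitation of Algorithm 1 rather than of the task. Mistakes occur there at about $\log D$ scales at once, and the overshoots from these scales add up.

The remedy is to test short blocks with much longer lookahead. A failed test then discards little correct work. The lookahead searches are recursive calls whose outputs are thrown away, so only their success probability matters.

**Theorem 4.** *For every $\eta\in(0,1]$ and $F\ge0$ there is a constant $C$ with the following property. For every $D\ge2$ and every profile with $f(1)\le F$, some algorithm solves all instances satisfying the tail condition for $f$ with oracle complexity at most*
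$$D^C\,\Pi_f^{1+\eta}.$$

Together with Theorem 1, this shows that for bounded $f(1)$, polynomial oracle complexity is possible exactly when $\Pi_f$ is polynomial in $D$. In particular, the instance of Theorem 3, part 3, is solvable with polynomially many calls.

*Proof.* We prove the bound with exponent $1+4\eta$; rescaling $\eta$ gives the theorem. The letter $C$ denotes constants depending only on $\eta$ and $F$.

To avoid boundary cases, continue every accepted length-$D$ string with dummy tokens that are free and always accepted. Regard these continuations as live, and set $f(j)=0$ for $j>D$. Define
$$L_0=1,\qquad n_k=\lceil\eta L_k\rceil,\qquad L_{k+1}=L_k+n_k,\qquad a_k=f(L_k).$$
Note that $n_k\le L_k$, so $L_{k+1}\le2L_k$. Let $K=O(\eta^{-1}\log D)$ be the first index with $L_K>D$.

We construct procedures $\mathrm{Extend}_k$ with three properties:

- On an accepted $x$, it either fails or returns an accepted extension of $x$ by at least $L_k-1$ tokens.
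- On a live $x$, it succeeds with probability at least $1/2$.
- It always makes at most $\tau_k$ calls, where $\tau_k\ge1$.

Let $\mathrm{Extend}_0(x)=x$ and $\tau_0=1$. Repeating $\mathrm{Extend}_K(\epsilon)$ until it succeeds solves the task with at most $2\tau_K$ expected calls. Assume that $\mathrm{Extend}_0,\dots,\mathrm{Extend}_k$ have been constructed.

**Step 1: tests.** Put $\theta=\eta/200$ and $\theta_i=\theta\,2^{i-k}$ for $i\le k$. A string *passes the level-$i$ test* if it is accepted and at least one of $\lceil\log_2(1/\theta_i)\rceil$ independent runs of $\mathrm{Extend}_i$ on it succeeds. A live string passes with probability at least $1-\theta_i$. If a string that is not live passes, its mistake has lag greater than $L_i$.

**Step 2: block lengths.** Let $\ell=8^c$, with $c\ge0$, be the largest power of 8 satisfying
$$\ell\le n_k\qquad\text{and}\qquad \ell\,a_i\le\theta\,4^{k-i}\ \text{ for all }i\le k.$$
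If there is none, take $\ell=1$ and $c=0$. Since $n_k\le2^k$, we have $c\le k$. Put $i_0=k-c$, and $\ell_i=8^{i-i_0}$ for $i_0\le i\le k$. Then
$$\ell_ia_i\le\theta_i\qquad\text{whenever }c\ge1.\tag{3}$$

Let $N=\lceil n_k/\ell\rceil$. By maximality, either $8\ell>n_k$ or $8\ell a_i>\theta4^{k-i}$ for some $i$. Since $n_k\le2^{k-i}L_i$, in both cases
$$N\le9+\frac{8y_k}{\theta},\qquad\text{where }y_k=\sum_{i\le k}2^{i-k}L_ia_i.\tag{4}$$

**Step 3: blocks.** The procedure $\mathrm{Block}_i(x)$ appends $\ell_i$ tokens to $x$. It makes independent tries from $x$ and returns the first result that passes the level-$i$ test. It fails if no try passes.

- For $i=i_0$, a try samples one token. There are at most $\lceil2(1+F)\ln(1/\theta_{i_0})\rceil$ tries.
- For $i>i_0$, a try chains eight calls of $\mathrm{Block}_{i-1}$, and fails if any of them fails. There are at most two tries.

Put $\beta_i=\prod_{r=i_0}^i(1-13\theta_r)^{-1}$. Then $\beta_i\le e^{28\theta}\le1+\eta\le2$. We claim that for every live $x$:

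- **(A)** $\mathrm{Block}_i(x)$ fails with probability at most $\theta_i$.
- **(B)** For every $j$, the probability that it returns a string with a mistake of lag at least $j$ is at most $\beta_i\ell_if(j)$ times the probability that it returns a live string.

Independent retries multiply the probabilities of all returned strings by the same factor. So it suffices to verify (B) for one try.

For $i=i_0$, a try returns a live string with probability at least $\gamma_x(1-\theta_{i_0})\ge1/(2(1+F))$. It produces a mistake of lag at least $j$ with probability at most $\gamma_xf(j)$. Both claims follow.

Now let $i>i_0$, so that (3) applies. Any mistake returned by $\mathrm{Block}_{i-1}$ has lag greater than $L_{i-1}$. From a live start, by (B) and (3), this happens with probability at most $2\theta_{i-1}$. Together with (A), $\mathrm{Block}_{i-1}$ returns a live string with probability at least $1-3\theta_{i-1}$.

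A level-$i$ try thus returns a live string with probability at least
$$1-24\theta_{i-1}-\theta_i=1-13\theta_i.$$
Two tries both fail with probability at most $(13\theta_i)^2\le\theta_i$, which proves (A).

A mistake in a try is introduced by one of its eight calls, started from a live string. So the try returns a mistake of lag at least $j$ with probability at most $8\beta_{i-1}\ell_{i-1}f(j)=\beta_{i-1}\ell_if(j)$. Dividing by $1-13\theta_i$ proves (B).

**Step 4: the next procedure.** A *round* starts from $x$ and chains $N$ blocks. Each block is obtained by calling $\mathrm{Block}_k$ until it succeeds, at most $N$ times. The round then runs $\mathrm{Extend}_k$ on the result. A successful round appends at least $N\ell+L_k-1\ge L_{k+1}-1$ tokens.

From a live string, a block is obtained with probability at least $1-\theta^N\ge1-1/(2N)$. Given this, (B) with $j=L_k$ shows that the result is live with probability at least
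$$\frac1{1+(1+\eta)\ell a_k}\ge(1+a_k)^{-(1+\eta)\ell}.$$
We have $N\ell\le n_k+\ell-1$. Also $(1+a_k)^{(1+\eta)(\ell-1)}\le2$, trivially if $\ell=1$ and by (3) otherwise. Hence a round from a live $x$ succeeds with probability at least
$$\tfrac18(1+a_k)^{-(1+\eta)n_k}.$$
Let $\mathrm{Extend}_{k+1}$ run $\lceil8(1+a_k)^{(1+\eta)n_k}\rceil$ independent rounds and return the first success. On a live string it fails with probability at most $1/e$.

**Step 5: cost.** One round calls $\mathrm{Block}_i$ at most $N^216^{k-i}$ times. Each call makes at most $C2^{k-i}$ tries. Apart from its calls of $\mathrm{Block}_{i-1}$, each try costs at most $C2^{k-i}\tau_i$. These bounds hold on every execution.

Put $U_k=\sum_{i\le k}64^{k-i}\tau_i$, so that $U_0=1$ and $U_{k+1}=64U_k+\tau_{k+1}$. By (4), we can choose $\tau_{k+1}$ so that
$$U_{k+1}\le C\,(1+y_k)^2\,(1+a_k)^{(1+\eta)n_k}\,U_k.\tag{5}$$

For $k\ge1$ we have $n_k\le(1+\eta)n_{k-1}+1$ and $L_k\le2n_{k-1}/\eta$. Moreover, $a_k\le f(j)$ for the $n_{k-1}$ integers $j\in(L_{k-1},L_k]$. Consequently
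$$\sum_{k<K}n_k\ln(1+a_k)\le(1+\eta)\ln\Pi_f+K\ln(1+F)$$
and
$$\sum_{k<K}y_k\le2\sum_{k<K}L_ka_k\le\frac4\eta\sum_jf(j)\le\frac{4(1+F)}\eta\ln\Pi_f .$$

Finally, $(1+y)^2\le Ce^{\zeta y}$ for $y\ge0$, where $\zeta=\eta^2/(4(1+F))$. Multiplying (5) over $k<K$ gives
$$\tau_K\le U_K\le C^K\,\Pi_f^{(1+\eta)^2+\eta}\le C^K\,\Pi_f^{1+4\eta}.$$
Since $K=O(\eta^{-1}\log D)$, the factor $C^K$ is polynomial in $D$. ∎

## 6 Related work

**Guarantees for imperfect process verifiers.** Rohatgi et al. (2025) analyze stochastic backtracking based on the walk of Sinclair and Jerrum (1989). Zhu and Lu (2026) and Golowich et al. (2026) analyze sequential Monte Carlo. These works address the harder task of sampling from the conditioned distribution, and they assume numerical scores that approximate the true value function. Aldous and Vazirani (1994) search a tree using only survival information, at a cost governed by an imbalance parameter.

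Small lags do not make these parameters small. Take the trap instance with $m=\lfloor\sqrt D\rfloor$, $q(1)=1$ and $q(m)=1/D$. It satisfies the moment condition for $f(j)=2/j^2$, so Theorem 2 gives $O(D)$ calls. However, conditioned on being accepted, a generated string of length $m-1$ is live with probability at most $D\,2^{2-m}$. Both the imbalance parameter and the $\chi^2$ parameter of Golowich et al., with $V$ as the score, are therefore $2^{\Omega(\sqrt D)}$.

**How far to backtrack.** The closest work is Botta et al. (2025), whose model and algorithm we build on. Yu et al. (2025) analyze depth-first trace-back in a model with constant error rates, where it helps if bad states are rejected more often than good ones. Our conditions allow the opposite. Azarmehr et al. (2026) show that withdrawing only the latest state is optimal in a known, fully observable Markov chain. Here the algorithm cannot tell which prefixes are live.

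Luby et al. (1993) give optimal schedules for complete restarts. Random backtrack points have been used in SAT solving (Lynce and Marques-Silva, 2007). Erasing a suffix upon a violation underlies the algorithm of Grytczuk et al. (2013), where the violation itself says how much to erase.

**Borrowed techniques.** The stride law of Theorem 2 comes from the classical formula that recovers a distribution from its mean residual life (see Hall and Wellner, 1981). The proof of Theorem 4 uses the hierarchical error correction familiar from Gács (1986). Like the recursion of Høyer et al. (2003), it reduces error more strongly at the cheaper levels.

## 7 Conclusion

We quantify the cost of a late verifier through the product $\prod_j(1+f(j))$. Under a moment condition, randomizing the backtrack stride comes within a factor $O(D(1+\log\Pi_f))$ of the best possible algorithm. Under a tail condition, no stride law is adequate in general, but nested lookahead attains $\mathrm{poly}(D)\,\Pi_f^{1+\eta}$ for fixed $\eta$ and bounded $f(1)$.

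Two gaps remain. For mean lag $\Lambda$, the exponent is exactly $\Lambda+1$ among stride laws, but for unrestricted algorithms we only place it between $\max(1,\Lambda)$ and $\Lambda+1$. We also do not know whether the $\eta$ in Theorem 4 can be removed. Our algorithms assume that $f$ is known, and they find one valid string without calibrating its distribution. Measuring the lag profiles of trained verifiers would show how useful these stride laws are in practice.

## References

- D. Aldous and U. Vazirani. "Go with the winners" algorithms. *FOCS*, 1994.
- A. Azarmehr, S. Behnezhad and A. Ghafari. Caterpillar of thoughts: The optimal test-time algorithm for large language models. arXiv:2603.22784, 2026.
- E. Botta, Y. Li, A. Mehta, J. T. Ash, C. Zhang and A. Risteski. On the query complexity of verifier-assisted language generation. arXiv:2502.12123, 2025.
- P. Gács. Reliable computation with cellular automata. *Journal of Computer and System Sciences*, 1986.
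- N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster and A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
- J. Grytczuk, J. Kozik and P. Micek. New approach to nonrepetitive sequences. *Random Structures & Algorithms*, 2013.
- W. J. Hall and J. A. Wellner. Mean residual life. In *Statistics and Related Topics*, 1981.
- P. Høyer, M. Mosca and R. de Wolf. Quantum search on bounded-error inputs. *ICALP*, 2003.
- M. Luby, A. Sinclair and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 1993.
- I. Lynce and J. Marques-Silva. Random backtracking in backtrack search algorithms for satisfiability. *Discrete Applied Mathematics*, 2007.
- D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski and D. J. Foster. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.
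- A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 1989.
- Z. Yu, W. Xia, X. Yan, B. Xu, H. Zhang, Y. Du and J. Wang. Self-verifying reflection helps transformers with CoT reasoning. arXiv:2510.12157, 2025.
- Y. Zhu and Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.
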